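# Collisions as Energy: Instance-Optimal Backoff for Twinned Packets with Capped Delay Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contention resolution, packets share a slotted channel, and a transmission succeeds only if it is alone in its slot. Biswas, Chakraborty and Young charged a cost $\mathcal C$ for each collision. They showed that a batch of $n$ packets can be delivered with makespan and expected collision cost $\tilde O(n\sqrt{\mathcal C})$ when $\mathcal C$ is polynomial in $n$.

We let packets arrive at arbitrary times, fixed in advance. Each packet has its own nondecreasing delay function, capped at $\mathcal C$, which may express a latency, a priority or a deadline. An execution pays for its active slots, its delays and its collisions. Call an instance *twinned* if every packet has an identical copy, so that symmetry must be broken.

We give one protocol, Toll Backoff, whose expected cost on every capped, twinned instance is within an absolute constant factor of the best protocol designed for that instance. It uses no identifiers, messages, global clock or estimate of $n$. Its competitor knows the whole instance and may use messages, a global clock and shared randomness. The proof identifies the optimum, up to constants, as $n\sqrt{\mathcal C}$ plus the cost of running the packets as jobs on a variable-speed processor with power $\mathcal Cs^2$.

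We extend the analysis of capped instances to jamming and to conflict graphs of bounded neighborhood independence. Without the cap, no protocol in our model has a bounded ratio. For unweighted latency, we remove the cap at the price of a comparison with a constant-factor slower server.

**Keywords:** Distributed computing, contention resolution, collision cost, instance optimality, speed scaling.

## 1 Introduction

Contention resolution asks how devices with no coordinator can share a channel that carries one transmission at a time. Most of its theory treats a collision as one lost slot, although real collisions can cost far more [2]. Biswas, Chakraborty and Young [9] therefore assigned each collision a cost $\mathcal C$. For $n$ packets that start together, they obtained makespan and expected collision cost $\tilde O(n\sqrt{\mathcal C})$. For $\mathcal C=\Omega(n^2)$, they proved a nearly matching lower bound against *fair* algorithms, in which all packets use the same sending probability. They asked about dynamic arrivals, general lower bounds, and noise.

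Their model also raises a broader question. When collisions are expensive, a channel has no single best operating point. Packets can buy faster service by accepting more collisions. How much they should buy depends on how many of them are waiting and how urgent each one is, and no packet has this information. Can the packets nevertheless make the right trade-off on each input?

We show that they can, up to a constant factor, when delay costs are capped and the instance is twinned. The starting point is an observation from the lower bound of [9]. If many packets send with total probability $s\le1$, then the channel delivers about $s$ packets per slot and pays about $\mathcal Cs^2$ per slot for collisions. The same rates describe a processor that runs at speed $s$ and consumes power $\mathcal Cs^2$. We prove that this correspondence holds in both directions, instance by instance.

### 1.1 Model and Notation

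An **instance** $\mathcal I$ consists of $n$ packets. Packet $i$ has an arrival slot $r_i$ and a nondecreasing **delay function** $f_i:\{1,2,\dots\}\to[0,\infty)$. The instance is arbitrary, but is fixed before the execution. It is **capped** if $f_i\le\mathcal C$ for all $i$, where $\mathcal C\ge1$ is arbitrary.

Two packets have the same **type** if they have the same arrival slot and delay function. The instance is **twinned** if every type that occurs, occurs at least twice. A batch of $n\ge2$ identical packets, as in [9], is twinned.

**Multiple Access Channel.** A packet is **active** from its arrival through the slot in which it succeeds. In each slot it sends or listens. A lone sender succeeds and terminates, while two or more senders cause a collision. A sender learns whether it succeeded. A listener needs to learn only whether anyone sent, which is less than the ternary feedback of [9]. Packet $i$ knows $\mathcal C$, $f_i$ and its own **age** $t-r_i+1$. There are no identifiers, messages or global clock.

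**Metrics.** The **latency** $L_i$ is the age at which packet $i$ succeeds. Let $M$ be the number of slots containing an active packet; for a batch, this is the makespan. Let $K$ be the number of collisions. The **cost** is
$$M+\sum_i f_i(L_i)+\mathcal C K .$$
As in [9], collision charges are counted separately and do not add slots.

**The Competitor.** An **informed protocol** knows $\mathcal I$. It has a global clock, shared randomness and ternary feedback. Its packets may attach messages to successful transmissions and may keep transmitting after they succeed. It must deliver every packet almost surely. Packets of the same type must run the same code, on independent private random bits. Let $\mathrm{OPT}(\mathcal I)$ be the infimum of the expected cost over informed protocols.

**Speed Scaling.** A **schedule** $x$ gives each packet a probability distribution $x_i(\cdot)$ on the slots $t\ge r_i$. Define
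$$\mathrm{SS}(\mathcal I)=\inf_x\ \sum_{i,t}x_i(t)f_i(t-r_i+1)+\mathcal C\sum_t\Big(\sum_i x_i(t)\Big)^2. \tag{1}$$
This is the offline optimum for fractional delay plus energy on a processor with power $\mathcal Cs^2$ [16].

**Notation.** We write $\lg$ for the base-2 logarithm. All constants hidden by asymptotic notation are absolute.

### 1.2 Our Results

We design and analyze **Toll Backoff (TB)**. Our main result consists of the following two theorems.

**Theorem 1.** *On every capped instance, TB delivers all packets almost surely, with expected cost $O(\mathrm{SS}(\mathcal I)+n\sqrt{\mathcal C})$.*

**Theorem 2.** *On every twinned instance, every informed protocol satisfies $E[M]\,E[K]\ge n^2/144$. Moreover,*
$$\mathrm{OPT}(\mathcal I)\ge\max\{\mathrm{SS}(\mathcal I)/144,\ n\sqrt{\mathcal C}/6\}.$$

**Corollary 1 (Instance optimality).** *On every capped, twinned instance, $\mathrm{OPT}(\mathcal I)=\Theta(\mathrm{SS}(\mathcal I)+n\sqrt{\mathcal C})$, and TB has expected cost $O(\mathrm{OPT}(\mathcal I))$.*

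Twins prevent the competitor from using types as identifiers and following a collision-free timetable. For a capped instance that is not twinned, the theorems give cost $O(\mathrm{OPT}(2\mathcal I))$, where $2\mathcal I$ duplicates each packet.

The same protocol tolerates noise. A **jammer** sees the history, but not the coins of the current slot, and may jam up to $J$ slots. A jammed slot sounds busy. If any packet sends in it, the transmission fails and the slot counts as a collision.

**Theorem 3.** *Let $\mathcal I$ be capped, and let $S=\mathrm{SS}(\mathcal I)+n\sqrt{\mathcal C}$. Against such a jammer, and without knowing $J$, TB has expected cost $O(S+\sqrt{\mathcal CJS}+J\sqrt{\mathcal C})$.*

TB also works when only some pairs of packets interfere. Let the packets be the vertices of an undirected **conflict graph**, unknown to them, with closed neighborhoods $N[i]$. A transmission succeeds if no neighbor sends, and a listener learns whether some neighbor sent.

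Let $\beta$ be the largest size of an independent set inside any $N[i]$. One channel has $\beta=1$, unit disk graphs have $\beta\le5$, and processes that each need $k$ shared resources have $\beta\le k$.

On a graph we make three changes to the definitions.

- The cost is $\sum_if_i(L_i)+\mathcal CX$, where $X$ counts failed transmissions.
- The type of packet $i$ also includes $N[i]$.
- The competitor knows the graph. After each slot it learns all messages and the number of senders of each type.

**Theorem 4.** *On every capped, twinned instance on a conflict graph, without jamming, TB with any integer parameter $\theta\ge2$ has expected cost $O(\beta^5\,\mathrm{OPT}(\mathcal I)+n\mathcal C/\theta)$.*

The additive term can be made arbitrarily small by increasing $\theta$. Finally, we examine the cap. Let $\mathrm{SLOW}(\mathcal I)$ be the least total latency of a centralized server that needs $1400$ slots per packet.

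**Theorem 5.** *Consider one channel without jamming.*

*(a) For every $\mathcal C$ and every protocol in our model, even with ternary feedback, the ratio of expected cost to $\mathrm{OPT}$ is unbounded over twinned batches with uncapped functions $f_i(a)=w_ia$.*

*(b) If $f_i(a)=a$ for all $i$, a variant of TB has expected cost $O(\mathrm{OPT}(\mathcal I)+\mathrm{SLOW}(\mathcal I))$ on every twinned instance.*

### 1.3 Why Care About Delay Functions?

**Makespan Can Mislead.** Take a batch of $n\le\sqrt{\mathcal C}$ packets with $f_i(a)=\min\{a,\mathcal C\}$. For makespan, the right total sending probability is $\Theta(1/\sqrt{\mathcal C})$. At that rate the expected delay cost is $\Omega(n^2\sqrt{\mathcal C})$. Spreading the batch over $\lceil\sqrt{n\mathcal C}\rceil$ slots in (1) shows that TB pays only $O(n^{3/2}\sqrt{\mathcal C})$. The gap reaches $\mathcal C^{1/4}$.

**Connecting to the Makespan Model.** Setting $f_i=0$ recovers the objective of [9]. Theorem 1 then gives expected cost $O(n\sqrt{\mathcal C})$ for dynamic arrivals, with no logarithmic factors and no relation between $n$ and $\mathcal C$. Theorem 2 matches this for every batch of $n\ge2$ packets, including against protocols that elect a leader. Our bounds are in expectation, whereas the makespan bound of [9] holds with high probability.

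## 2 Related Work

The closest work is [9]. Later, Biswas and Young studied collision costs for wakeup, where only one success is needed, with static [11] and dynamic [12] arrivals. Their lower bounds concern fair or batch-fair algorithms. Under stochastic arrivals, operating at rate $\Theta(1/\sqrt{\mathcal C})$ is a classical rule for carrier sensing [8]. Idle Sense [17] steers toward such a target by counting idle slots.

With unit collision cost, constant throughput is achievable under adversarial arrivals [7, 13], and constant expected delay under stochastic arrivals [15]. Agrawal et al. [1] study deadlines. Wang [20] finds optimal protocols for two packets. Biswas et al. [10] give a competitive makespan guarantee, with resource augmentation, for a batch that has access to an intermittent second channel. We know of no earlier guarantee against the best protocol for each instance with packet-specific delay functions.

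Speed scaling was introduced by Yao, Demers and Shenker [21]; see [6] for weighted latency. Gupta, Krishnaswamy and Pruhs [16] give a 4-competitive online algorithm for (1). It is centralized and sees the load already assigned to every future slot. Our packets see only past busy slots.

We borrow several ideas.

- The background rule of TB is a multiplicative update in the style of [3, 13].
- Working at a constant multiple of the rate that a deadline requires is the idea of the algorithm qOA [4].
- Maximal inequalities were applied to speed scaling in [5]. Our Lemma 2 is a graph version, proved by the Kolmogorov–Seliverstov linearization method.
- The last step of our upper bound is a smoothness argument, as in congestion games [19].
- Our lower bound uses a genie like that of Molle [18].

The notion of instance optimality comes from [14].

## 3 Technical Overview for Upper Bound

The proofs are in Appendix A. We first look at two approaches that fail.

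**Straw Man 1.** We could solve (1) online using [16] and sample a sending time from each $x_i$. This requires each packet to know the plans of the others. Announcing those plans means transmitting, which is the problem we are trying to solve.

**Straw Man 2.** Each packet could choose a window from $f_i$ alone and send uniformly within it. With $f_i(a)=\min\{a,\mathcal C\}$, a pair of packets needs a window of length $O(\sqrt{\mathcal C})$. A batch of $n\le\sqrt{\mathcal C}$ packets using that window pays $\Omega(n^2\sqrt{\mathcal C})$ for collisions. The window must therefore react to traffic.

### 3.1 Our Approach

**Motivating the Toll.** A packet cannot afford to learn from its own collisions, since a single one may exceed its entire budget. It can learn from the collisions it risked. If it was going to send with probability $u$ and the slot turns out to be busy, it adds $u$ to a counter $R$, its **toll**. In expectation, these increments add up to the number of attempts that fail.

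**Motivating the Deadline.** The packet accepts as much delay cost as it has accumulated in tolls. Its **deadline** $D$ is the last age at which $f(D)\le\mathcal CR$. At age $a$ it sends with probability $3/(D-a+3)$. This forces an attempt by the deadline, so $f$ may have arbitrary jumps. The constant 3 makes it unlikely that the packet gets close to the deadline, where its sending probability would be large.

**Finishing Every Packet.** The rule above, which we call the **urgent coin**, is used for only one attempt. A second **patient coin** runs throughout. It guarantees delivery and controls the number of active slots.

### 3.2 Our Algorithm and Overview of Analysis

Write $\varphi=f/\mathcal C$. On one channel, set $\theta=\lceil\sqrt{\mathcal C}\rceil+1$. A slot is **busy** for a packet if it is jammed or some other conflicting packet sends. The packet learns this whether it sends or listens.

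```
Toll Backoff

R ← min { φ(T) + 1/T : T = 1, ..., θ }
g ← 1/θ;  armed ← true
for age a = 1, 2, ... :
    D ← sup { d ≥ 1 : φ(d) ≤ R }
    if D = ∞ then armed ← false
    if armed then u ← 3/(D − a + 3) else u ← 0
    flip the urgent coin (bias u) and the patient coin (bias g)
    send if either coin shows heads; otherwise listen
    if the urgent coin showed heads then armed ← false
    if the slot was busy then R ← R + u;  g ← g/2
    else if the packet was sent then terminate
    else g ← min { 1, (1 + 1/θ) g }
```

The analysis has three steps.

1. Delays and failed transmissions are bounded in expectation by the final tolls, plus $O(1/\theta)$ per packet (Lemma 5).
2. Fix a schedule $x$, and let $T_i$ be the age by which it finishes half of packet $i$. While the deadline is below $T_i$, the toll is paid for by the delay cost of $x$. Afterwards, the urgent probabilities are dominated by a mixture of uniform windows, each containing half of $x_i$. Such windows have energy comparable to that of $x$, even if they are chosen with hindsight (Lemmas 2 and 6). This is how we handle the dependence between packets.
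3. The remaining toll is at most the geometric mean of that energy and the protocol's own collision rate, up to a factor $\beta$. Step 1 bounds the latter by the tolls, so the inequality can be solved for the total toll (Lemma 7).

## 4 Technical Overview for Lower Bound

The proofs are in Appendix B. The obstacle identified in [9] is that a leader might give each packet a private slot. We charge for the earlier event that first distinguishes a packet from its twin.

Pair up packets of the same type. After each slot, a genie reveals their actions one pair at a time, and stops once it has exposed two senders. A pair **breaks** when one of its members is first exposed as a sender. The members of an unbroken pair remain independent and identically distributed, whatever messages they have heard.

Suppose that, with probability $\alpha$, the first member of some unbroken pair sends. The same then holds independently for the second members, so a collision has probability at least $\alpha^2$. Meanwhile at most $4\alpha$ pairs break in expectation. Every pair must break by the time either member succeeds. The distributions of the breaking times therefore form a schedule for (1), and the protocol pays for both its delay and its energy.

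## 5 Conclusion and Future Work

For capped, twinned instances, contention resolution with costly collisions has the same optimum as quadratic speed scaling plus $n\sqrt{\mathcal C}$, up to constants. One local rule attains that optimum.

We have not optimized the constants or the dependence on $\beta$. High-probability guarantees remain open, as does the question of which uncapped delay functions beyond unweighted latency can be handled with a constant speed advantage. Finally, TB listens in every slot, and we do not know how much listening instance optimality requires.

## References

1. K. Agrawal, M. A. Bender, J. T. Fineman, S. Gilbert, M. Young. Contention resolution with message deadlines. SPAA, 2020.
2. W. C. Anderton, T. Chakraborty, M. Young. Windowed backoff algorithms for WiFi: theory and performance under batched arrivals. *Distributed Computing* 34, 2021.
3. B. Awerbuch, A. Richa, C. Scheideler. A jamming-resistant MAC protocol for single-hop wireless networks. PODC, 2008.
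4. N. Bansal, H.-L. Chan, K. Pruhs, D. Katz. Improved bounds for speed scaling in devices obeying the cube-root rule. ICALP, 2009.
5. N. Bansal, T. Kimbrel, K. Pruhs. Speed scaling to manage energy and temperature. *J. ACM* 54, 2007.
6. N. Bansal, K. Pruhs, C. Stein. Speed scaling for weighted flow time. *SIAM J. Comput.* 39, 2009.
7. M. A. Bender, T. Kopelowitz, W. Kuszmaul, S. Pettie. Contention resolution without collision detection. STOC, 2020.
8. D. Bertsekas, R. Gallager. *Data Networks*, 2nd ed., Chapter 4. Prentice Hall, 1992.
9. U. Biswas, T. Chakraborty, M. Young. Softening the impact of collisions in contention resolution. SSS, 2024. arXiv:2408.11275.
10. U. Biswas, V. Chaudhary, S. Hasan, M. Young. Contention resolution with a fast-but-fickle channel. arXiv:2611.12843, 2026.
11. U. Biswas, M. Young. A gentle wakeup call: symmetry breaking with less collision cost. arXiv:2508.11006, 2025.
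12. U. Biswas, M. Young. Dynamic wakeup under costly collisions. arXiv:2609.35662, 2026.
13. Y.-J. Chang, W. Jin, S. Pettie. Simple contention resolution via multiplicative weight updates. SOSA, 2019.
14. R. Fagin, A. Lotem, M. Naor. Optimal aggregation algorithms for middleware. *J. Comput. Syst. Sci.* 66, 2003.
15. L. A. Goldberg, P. D. MacKenzie, M. Paterson, A. Srinivasan. Contention resolution with constant expected delay. *J. ACM* 47, 2000.
16. A. Gupta, R. Krishnaswamy, K. Pruhs. Online primal-dual for non-linear optimization with applications to speed scaling. arXiv:1109.5931, 2011.
17. M. Heusse, F. Rousseau, R. Guillier, A. Duda. Idle Sense: an optimal access method for high throughput and fairness in rate diverse wireless LANs. SIGCOMM, 2005.
18. M. L. Molle. On the capacity of infinite population multiple access protocols. *IEEE Trans. Inf. Theory* 28, 1982.
19. T. Roughgarden. Intrinsic robustness of the price of anarchy. *J. ACM* 62, 2015.
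20. D. Wang. Optimal protocols for 2-party contention resolution. arXiv:2407.08845, 2024.
21. F. Yao, A. Demers, S. Shenker. A scheduling model for reduced CPU energy. FOCS, 1995.

# Appendix

## A Analysis for Our Upper Bound

We work on a conflict graph; one channel is the complete graph. We allow $J>0$ only on one channel. Until Section A.6 the instance is capped, so $0\le\varphi_i\le1$.

### A.1 Preliminaries

For a vector $z$ and a set $A$, write $z(A)=\sum_{j\in A}z_j$. A **profile** is a nonnegative array $y_i(t)$ indexed by packets and integers. Define
$$\langle y,z\rangle=\sum_t\sum_i\sum_{j\in N[i]}y_i(t)z_j(t),\qquad \|y\|^2=\langle y,y\rangle .$$
This form is symmetric and monotone, although it need not be an inner product. For a schedule $x$, put
$$V(x)=\sum_{i,t}x_i(t)\varphi_i(t-r_i+1)+\|x\|^2 .$$
On a graph we define $\mathrm{SS}(\mathcal I)=\mathcal C\inf_xV(x)$. This agrees with (1) on one channel.

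**Fact 1 (Ville's inequality).** *The supremum of a nonnegative supermartingale that starts at 1 is at least $z$ with probability at most $1/z$.*

**Fact 2.** *A finite family of intervals has a subfamily with the same union that covers each point at most twice.*

Any minimal subfamily with the same union satisfies Fact 2. Our first lemma replaces the Cauchy–Schwarz inequality.

**Lemma 1.** *Let $y,p$ be nonnegative vectors, let $\kappa\in(0,\infty]$, and put $c_i=\min\{\kappa,p(N[i])\}$. Then*
$$\sum_iy_ic_i\le\beta\Big(\sum_iy_i\,y(N[i])\Big)^{1/2}\Big(\sum_ip_ic_i\Big)^{1/2}.$$
*In particular, $\langle y,z\rangle\le\beta\|y\|\|z\|$ for profiles.*

*Proof.* Fractions with numerator zero are omitted below. We use the weighted Caro–Wei bound: for every $z\ge0$ and every $i$,
$$\sum_{j\in N[i]}\frac{z_j}{z(N[j])}\le\beta. \tag{2}$$
To see it, give each $j$ an independent exponential clock of rate $z_j$, and select $j$ if it rings first in $N[j]$. The selected set is independent, and the left side of (2) is the expected number selected in $N[i]$.

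Fix $i$. Choose $0\le z\le p$ supported on $N[i]$ with total $c_i$. Then $z(N[j])\le c_j$ for all $j$. By Cauchy–Schwarz and (2),
$$c_i^2\le\Big(\sum_j\frac{z_j}{z(N[j])}\Big)\Big(\sum_jz_j\,z(N[j])\Big)\le\beta\sum_{j\in N[i]}p_jc_j .$$
Multiply by $y_i/y(N[i])$, sum over $i$, and apply (2) again:
$$\sum_i\frac{y_i\,c_i^2}{y(N[i])}\le\beta^2\sum_jp_jc_j .$$
Cauchy–Schwarz now gives the first claim. For the second, take $\kappa=\infty$ and apply Cauchy–Schwarz over the slots. ∎

The next lemma bounds the energy of a schedule after it is spread over arbitrary larger windows.

**Lemma 2.** *Let $x$ be a schedule with $\|x\|<\infty$. Take finitely many items $k$. Each has a packet $i(k)$, a weight $m_k\ge0$, and a finite interval $I_k\subset\mathbb Z$ with $x_{i(k)}(I_k)\ge1/2$. Put*
$$y_i(t)=\sum_{k:\,i(k)=i}m_k\frac{\mathbf 1[t\in I_k]}{|I_k|},\qquad \mu_i=\sum_{k:\,i(k)=i}m_k .$$
*Then $\|y\|\le12\beta\|\mu x\|$, where $(\mu x)_i(t)=\mu_ix_i(t)$.*

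*Proof.* Keep the packets and weights fixed. Let $\sigma$ be the supremum of $\|y\|$ over all choices of intervals that satisfy the hypothesis. It is finite, since $\|y\|\le\sum_km_k$.

Fix one choice. Let $3I_k$ be $I_k$ extended by $|I_k|$ slots on each side, and let $y'$ be the profile built from these longer intervals. They also satisfy the hypothesis, so $\|y'\|\le\sigma$.

If $I_l$ meets $I_k$ and $|I_l|\le|I_k|$, then $I_l\subseteq3I_k$, and hence
$$\frac{|I_k\cap I_l|}{|I_k||I_l|}\le\frac1{|I_k|}\le\frac{6\,x_{i(l)}(3I_k)}{|3I_k|}.$$
Sum over ordered pairs $(k,l)$ with $i(l)\in N[i(k)]$. Restricting to $|I_l|\le|I_k|$ loses at most a factor 2, so
$$\|y\|^2=\sum_{k,l}m_km_l\frac{|I_k\cap I_l|}{|I_k||I_l|}\le12\langle y',\mu x\rangle\le12\beta\sigma\|\mu x\|,$$
by Lemma 1. Taking the supremum gives $\sigma^2\le12\beta\sigma\|\mu x\|$. ∎

**Notation for an execution.** Let $u_i(t)$ and $g_i(t)$ be the biases of packet $i$'s coins in slot $t$. Its sending probability $p_i(t)$ satisfies $g_i\le p_i\le u_i+g_i$. All three are zero when $i$ is inactive. Let $b_i(t)$ indicate that slot $t$ is busy for $i$.

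The **history** at $t$ consists of everything before that slot's coin flips, including the jammer's decision. It determines the biases. Given the history, $b_i(t)$ is independent of $i$'s coins. Thus the number $X$ of failed transmissions satisfies
$$E[X]=E\sum_{i,t}p_ib_i,\qquad\text{and}\qquad E\sum_tp_i(1-b_i)=\Pr(i\text{ succeeds})\le1. \tag{3}$$
We omit the argument $t$ when it is clear.

### A.2 Analysis of the Patient Coin

A slot is **idle** for an active packet if it is not busy and the packet does not send.

**Lemma 3.** *For every packet $i$, the following hold.*

*(a) $E[\max_tg_i]\le2/\theta$ and $E\sum_tg_ib_i\le4/\theta$.*

*(b) The expected number of idle slots with $g_i\ge1/\theta$ is at most $\theta$.*

*(c) If a prefix of its lifetime contains $B$ busy slots, it contains at most $\theta(B+1)$ idle slots with $g_i<1/\theta$.*

*Proof.* By (3), $E\sum_tg_i(1-b_i)\le1$. This proves (b).

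The initial value of $g_i$ plus all of its increases is at most
$$G=\frac1\theta\Big(1+\sum_tg_i(1-b_i)\Big),$$
and $E[G]\le2/\theta$. Both $\max_tg_i$ and the total decrease $\frac12\sum_tg_ib_i$ are at most $G$. This proves (a).

For (c), use the potential $\max\{0,\lg(2/(\theta g_i))\}$. It starts at 1, rises by at most 1 in a busy slot, and never rises in an idle slot. In an idle slot with $g_i<1/\theta$, the new value $(1+1/\theta)g_i$ is below $2/\theta\le1$. The potential then falls by $\lg(1+1/\theta)\ge1/\theta$. ∎

### A.3 Analysis of the Urgent Coin

An age is **armed** if the packet is active and armed when it flips its coins. The armed ages form a prefix of its lifetime. Write $D_a$ and $u_a$ for the deadline and the urgent bias at age $a$.

Let $R_i^0$ be the initial toll, attained at $T$ in the initialization. Then $D_1\ge T\ge1/R_i^0$. Deadlines never decrease, and $u_a=1$ when an armed age $a$ equals $D_a$. Hence $a\le D_a<\infty$ at every armed age.

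Define $Z_i$ to be the product of $(1-u_a)^{-1}$ over the armed ages at which the urgent coin shows tails.

**Lemma 4.** *For every packet $i$, the following hold.*

*(a) $\Pr(Z_i\ge z)\le1/z$ and $\sum_au_a\le1+\ln Z_i$.*

*(b) At every armed age, $1/D_a\le u_a\le3Z_i^{1/3}/D_a$.*

*(c) $E[\max_au_a]\le\frac92R_i^0$.*

*Proof.* Take the running product that defines $Z_i$, and set it to zero once the urgent coin shows heads. This is a nonnegative supermartingale with supremum $Z_i$, so Fact 1 applies. The second part of (a) follows from $u\le-\ln(1-u)$, because at most one armed age shows heads.

For (b), write $D=D_a$. First, $u_a\ge3/(D+2)\ge1/D$. For $s<a$ we have $D_s\le D$, so $1-u_s\le(D-s)/(D-s+3)$. Therefore
$$Z_i\ge\prod_{s=1}^{a-1}\frac{D-s+3}{D-s}=\frac{(D+2)(D+1)D}{(D-a+3)(D-a+2)(D-a+1)}\ge\Big(\frac{u_aD}{3}\Big)^3.$$

By (a), $E[Z_i^{1/3}]\le\int_0^1s^{-1/3}ds=3/2$. Part (c) now follows from (b) and $D_a\ge1/R_i^0$. ∎

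Let $R_i^*=R_i^0+\sum_tu_ib_i$ be the final toll. Define the total toll, the truncated contention, and the total contention met by the packets:
$$\rho=\sum_iE[R_i^*],\qquad c_i(t)=\min\Big\{1,\sum_{j\in N[i]}p_j(t)\Big\},\qquad Q=E\sum_{i,t}p_ic_i .$$
The urgent coin shows heads at most once, so $E\sum_tu_i\le1$ and $\rho$ is finite.

**Lemma 5.** *All packets succeed almost surely, and*
$$E[X]\le\rho+\frac{4n}\theta,\qquad \sum_iE[\varphi_i(L_i)]\le2\rho,\qquad Q\le8\rho+\frac{14n}\theta .$$

*Proof.* The bound on $E[X]$ follows from (3) and Lemma 3(a). So there are almost surely finitely many transmissions, and hence finitely many busy slots. By Lemma 3(b,c), every packet also has finitely many idle slots. Thus it succeeds.

Suppose that $i$ never has a failed transmission with its urgent coin showing heads. When it succeeds, either its age is armed or its deadline is infinite. In both cases $\varphi_i(L_i)\le R_i^*$. The opposite event has probability $E\sum_tu_ib_i\le E[R_i^*]$, and on it $\varphi_i(L_i)\le1$. This proves the second bound.

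Let $\pi_i$ be the conditional probability that $b_i=1$, given the history. Since $1-e^{-s}\ge\frac12\min\{1,s\}$, we have $c_i\le p_i+2\pi_i$. Splitting $p_i^2$ according to $b_i$ gives
$$Q\le2E[X]+E\sum_{i,t}p_i^2\le3E[X]+E\sum_{i,t}p_i^2(1-b_i).$$
For each $i$, the last term is the expected value of $p_i$ in the slot where $i$ succeeds. By Lemmas 3(a) and 4(c), it is at most $2/\theta+\frac92R_i^0$. Summing over $i$ proves the third bound. ∎

### A.4 Comparing the Tolls with a Schedule

Fix a schedule $x$ with $V=V(x)<\infty$. Let $T_i$ be the least $T$ such that $x_i$ puts mass at least $1/2$ on ages $1,\dots,T$.

At least half of its mass lies on ages $T_i$ and later, so $\varphi_i(T_i)\le2\sum_tx_i(t)\varphi_i(t-r_i+1)$. By Cauchy–Schwarz, $1/T_i\le4\sum_tx_i(t)^2$. Therefore
$$\Lambda_i:=\varphi_i(T_i)+\frac1{T_i}+\frac1\theta\qquad\text{satisfies}\qquad\Lambda:=\sum_i\Lambda_i\le4V+\frac n\theta. \tag{4}$$
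Taking $T=\min\{T_i,\theta\}$ in the initialization shows that $R_i^0\le\Lambda_i$.

Define a random profile $v$ as follows. Set $v_i(t)=u_i(t)$ if $i$'s deadline in slot $t$ is at least $T_i$, and $v_i(t)=0$ otherwise. The history at $t$ determines $v_i(t)$.

**Lemma 6.** $Y:=E\|v\|^2=O(\beta^2\|x\|^2)$.

*Proof.* Fix a finite execution and a packet $i$. Define
$$w_a=\begin{cases}1/T_i&\text{if }a\le T_i,\\ 1/D_a&\text{if }a>T_i\text{ is armed},\\ 0&\text{otherwise.}\end{cases}$$
Deadlines never decrease and $D_a\ge a$ at armed ages, so $w$ is nonincreasing. It has finite support and is constant on $[1,T_i]$. Hence
$$w=\sum_{\ell\ge T_i}(w_\ell-w_{\ell+1})\mathbf 1_{[1,\ell]}$$
is a nonnegative combination of windows, each of which contains at least half of $x_i$.

By Lemma 4(b), the value of $v_i$ at age $a$ is at most $3Z_i^{1/3}w_a$. By Lemma 4(a,b), this upper bound has total mass
$$\mu_i=3Z_i^{1/3}\sum_aw_a\le3Z_i^{1/3}\Big(1+\sum_au_a\Big)\le3Z_i^{1/3}(2+\ln Z_i).$$
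Lemma 2 now gives $\|v\|^2\le144\beta^2\|\mu x\|^2$ in this execution.

By Lemma 4(a),
$$E[\mu_i^2]\le9\int_0^1s^{-2/3}\big(2+\ln(1/s)\big)^2ds=918 .$$
So $E[\mu_i\mu_j]\le918$ for all $i,j$, whatever their dependence. Since $x$ is deterministic, $E\|\mu x\|^2\le918\|x\|^2$. ∎

**Lemma 7.** $\rho=O\big(\beta^4V+n/\theta+\sqrt{JV}\big)$.

*Proof.* The armed ages with deadline below $T_i$ form a prefix. At the start of each of them, the toll is below $\varphi_i(T_i)$. The toll after this prefix is thus at most $\Lambda_i+\max_au_a$, and this also holds if the prefix is empty. All later increments equal $v_ib_i$. By Lemma 4(c),
$$\rho\le6\Lambda+E\sum_{i,t}v_ib_i .$$

In an unjammed slot, the conditional probability of $b_i=1$ is at most $c_i$. Apply Lemma 1 with $\kappa=1$, and then Cauchy–Schwarz over slots and outcomes:
$$E\sum_{i,t}v_ic_i\le\beta\sqrt{YQ}.$$
Jammed slots occur only on one channel, where $\|v\|^2=\sum_t(\sum_iv_i)^2$. They contribute at most $\sqrt{JY}$, again by Cauchy–Schwarz.

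Using $\beta\sqrt{YQ}\le4\beta^2Y+Q/16$ and Lemma 5, we obtain
$$\rho\le6\Lambda+4\beta^2Y+\frac\rho2+\frac n\theta+\sqrt{JY}.$$
Since $\rho$ is finite, $\rho\le14\Lambda+8\beta^2Y+2\sqrt{JY}$. Now apply (4) and Lemma 6, recalling that $\beta=1$ whenever $J>0$. ∎

### A.5 Analysis of Toll Backoff

Combine Lemmas 5 and 7, multiply by $\mathcal C$, and take the infimum over $x$:
$$E\Big[\sum_if_i(L_i)+\mathcal CX\Big]=O\Big(\beta^4\,\mathrm{SS}(\mathcal I)+\frac{n\mathcal C}\theta+\sqrt{\mathcal CJ\,\mathrm{SS}(\mathcal I)}\Big). \tag{5}$$

**Proof of Theorems 1 and 3.** Here $\beta=1$, $\theta=\Theta(\sqrt{\mathcal C})$ and $K\le X$. It remains to bound $M$.

At most $n+X+J$ slots contain a transmission or are jammed. Every other slot is idle for all active packets. By Fact 2, we can cover the slots counted by $M$ with packet lifetimes, using each slot at most twice. Apply Lemma 3(c) to these lifetimes and Lemma 3(b) to all packets:
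$$E[M]\le2\theta n+(2\theta+1)(n+E[X]+J).$$
Since $\theta=O(\mathcal C)$, the term $\theta E[X]$ is bounded by (5). This proves Theorem 3, and $J=0$ gives Theorem 1. ∎

Theorem 4 follows from (5) and Lemma 9 in Appendix B.

### A.6 Unweighted Latency without a Cap

**Proof of Theorem 5(b).** Let $\ell=\lceil\mathcal C\rceil$, and call a packet **late** if its age exceeds $\ell$. Run TB with the delay function $\min\{a,\mathcal C\}$ and one change. On becoming late, a packet sets $\theta\leftarrow2$ and $g\leftarrow1/2$.

*Step 1: the capped cost.* Lemma 3 applies to the early period and, conditionally on its start, to the late period with $\theta=2$. The late period adds at most $\Pr(L_i>\ell)$ and $2\Pr(L_i>\ell)$ to the two bounds of Lemma 3(a).

The proofs of termination and of the delay bound in Lemma 5 still apply. They give $\sum_i\Pr(L_i>\ell)\le\sum_iE[\varphi_i(L_i)]\le2\rho$. So $E[X]$ and $Q$ are still $O(\rho+n/\sqrt{\mathcal C})$, and the proof of Lemma 7 goes through with other constants. Capping cannot increase $\mathrm{SS}$. By Theorem 2,
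$$E\Big[\sum_i\min\{L_i,\mathcal C\}+\mathcal CX\Big]=O(\mathrm{OPT}(\mathcal I)).$$

Let $U_t$ count the active packets of age greater than $2\ell$ in slot $t$. Then
$$M\le\sum_iL_i\le4\sum_i\min\{L_i,\mathcal C\}+\sum_tU_t .$$
It suffices to prove that $E\sum_tU_t\le2\,\mathrm{SLOW}(\mathcal I)+O(n)$.

*Step 2: a tail bound.* Fix a set $A$ of packets. Put $\gamma(t)=\sum_{i\in A}g_i(t)$ and $m(t)=\min\{1,\gamma(t)\}$. Over the whole execution, define:

- $\Gamma$, the sum of $m$ over the empty slots;
- $\Sigma$, the sum of $m$ over all slots;
- $H$, the number of slots in which a patient coin of $A$ shows heads.

Given the history, a packet of $A$ succeeds with probability at least $m$ times the probability of an empty slot. Also $e^{m/2}-1\le(1-e^{-2})m$. So the running value of $\exp(\Gamma/2-2\cdot\#\{\text{successes in }A\})$ is a supermartingale. The running value of $\exp(H-2\Sigma)$ is one too, because $1+(e-1)m\le e^{2m}$.

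Now consider $\ln(1+\gamma)$. A nonempty slot at least halves $\gamma$, and so lowers this quantity by at least $m/4$. An empty slot multiplies $\gamma$ by at most $3/2$, and so raises it by at most $m/2$. Arrivals and resets raise it by at most $|A|$ in total. Hence $\Sigma\le4|A|+3\Gamma$.

By Fact 1, with probability at least $1-2e^{-z}$,
$$\Gamma\le4|A|+2z\qquad\text{and}\qquad H\le2\Sigma+z\le32|A|+13z. \tag{6}$$

*Step 3: long periods with late packets.* Suppose $U_t>0$. Let $[s,t]$ be the longest interval ending at $t$ in which every slot has an active late packet. Its length exceeds $\ell$. Put $I=[s-\ell,t]$, so that $|I|\le2(t-s+1)$. Let $A$ be the set of packets that arrive in $I$. No active packet is late in slot $s-1$, so every packet active during $[s,t]$ belongs to $A$.

The interval $[s,t]$ has $B\le H+|A|$ nonempty slots, since each urgent coin shows heads at most once. At most $2\Gamma$ of its empty slots have a late packet with $g\ge1/2$. To count the other empty slots, cover $[s,t]$ by late periods truncated at $t$, using Fact 2. Lemma 3(c) with $\theta=2$ bounds their number by $4B+2|A|$. So, if (6) holds for $A$,
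$$|I|\le2(5B+2|A|+2\Gamma)\le350|A|+138z. \tag{7}$$

Call an interval $I$ **sparse** if fewer than $|I|/700$ packets arrive in it. For a fixed sparse interval, (7) is false with $z=|I|/276$. That interval therefore arises in the construction above with probability at most $2e^{-|I|/276}$. We have $U_t\le|A|$, and each arrival lies in $k$ intervals of length $k$. So sparse intervals contribute at most
$$n\sum_{k\ge1}2ke^{-k/276}=O(n)$$
to $E\sum_tU_t$.

If $I$ is not sparse, the slow server completes at most $|I|/1400\le|A|/2$ packets of $A$ by the end of slot $t$. It then has at least $U_t/2$ unfinished packets. Summing over $t$, these slots contribute at most $2\,\mathrm{SLOW}(\mathcal I)$. ∎

## B Lower Bound

Fix a twinned instance and an informed protocol. Split the $m\ge2$ packets of each type into $\lfloor m/2\rfloor\ge m/3$ ordered pairs and at most one singleton. Fix an order on all these groups.

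We define a **transcript**, which is used only in the analysis. It contains the shared randomness and all delivered messages.

- On one channel, it scans the groups in order after each slot and records whether each member sent. The scan stops after the first group that brings the number of recorded senders to at least two.
- On a graph, it records the action of every packet.

In both cases the transcript determines the channel feedback. A pair **breaks** in the first slot in which one of its members is recorded as sending. A success is always recorded, so a pair breaks no later than the first success of either member.

**Lemma 8.** *Given the transcript before slot $t$, the actions of the packets in slot $t$ are independent. The two members of an unbroken pair send with the same probability.*

*Proof.* Regard all of a packet's private bits as one seed. Fix a transcript. It specifies the feedback, so each packet's actions and messages through slot $t$ are functions of its own seed.

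By induction on the slots, this transcript occurs exactly when every seed produces the actions and messages recorded for its packet. These are separate conditions on independent seeds, so the seeds remain independent.

The members of an unbroken pair run the same code, were scanned in the same slots, and were always recorded as silent. Their conditions are therefore identical. ∎

**Proof of Theorem 2.** Given the transcript before slot $t$, let $\alpha_t$ be the probability that the first member of some unbroken pair sends. By Lemma 8, the corresponding event for second members is independent and has the same probability. So
$$E[K]\ge\sum_tE[\alpha_t^2].$$

Let $x_P(t)$ be the probability that pair $P$ breaks in slot $t$, and put $s(t)=\sum_Px_P(t)$. At most two pairs break in a slot, and only if some member of an unbroken pair sends. Therefore $s(t)\le4E[\alpha_t]$. By Jensen's inequality,
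$$\sum_ts(t)^2\le16\,E[K]. \tag{8}$$

Every pair breaks almost surely, so $\sum_tE[\alpha_t]\ge n/12$. If $\alpha_t>0$, an unbroken pair has arrived, and slot $t$ is counted by $M$. By Cauchy–Schwarz,
$$\frac{n^2}{144}\le\Big(E\sum_t\alpha_t\Big)^2\le E[M]\,E[K].$$
It follows that $E[M]+\mathcal CE[K]\ge n\sqrt{\mathcal C}/6$.

Finally, let $x_i$ be the average of $x_P$ over the pairs of $i$'s type. This is a schedule, and $\sum_ix_i(t)\le3s(t)$. By (8), its energy in (1) is at most $144\,\mathcal CE[K]$. Each pair breaks no later than its members succeed, and delay functions are nondecreasing. So its delay cost is at most $3E\sum_if_i(L_i)$. Thus $\mathrm{SS}(\mathcal I)$ is at most 144 times the expected cost of the protocol. ∎

**Lemma 9.** *For every capped, twinned instance on a conflict graph, $\mathrm{SS}(\mathcal I)=O(\beta\,\mathrm{OPT}(\mathcal I))$.*

*Proof.* The members of a pair have the same closed neighborhood. The pairs therefore form a graph, isomorphic to the subgraph induced by their first members, and Lemma 1 applies to it with the same $\beta$.

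Given the transcript, let $h_P(t)$ be the sending probability of a member of $P$ if $P$ is unbroken, and zero otherwise. Let $H_P(t)$ be the sum of $h_{P'}(t)$ over the closed neighborhood of $P$. The first member of $P$ fails if it sends together with a second member from that neighborhood. By Lemma 8,
$$E\sum_{P,t}h_P\min\{1,H_P\}\le2E\sum_{P,t}h_P(1-e^{-H_P})\le2E[X]. \tag{9}$$

The conditional probability that $P$ breaks in slot $t$ is at most $2h_P(t)$. Let $z_P(t)$ be that probability if $H_P(t)\le1$, and zero otherwise. Put $\bar z=E[z]$ and $\delta_P=1-\sum_t\bar z_P(t)$. By (9),
$$E\|z\|^2\le8E[X],\qquad\sum_P\delta_P\le4E[X].$$
For an independent copy $z'$ of $z$, Lemma 1 gives
$$\|\bar z\|^2=E\langle z,z'\rangle\le\beta(E\|z\|)^2\le8\beta E[X].$$
The delay cost of $\bar z$ is at most $E\sum_if_i(L_i)$.

Complete $\bar z_P$ to a distribution by spreading $\delta_P$ uniformly over the first $k$ slots from $P$'s arrival. By the cap, this adds at most $4\mathcal CE[X]$ to the delay cost. The added profile has squared size at most $n^2/k$. By Lemma 1, its effect on the energy vanishes as $k\to\infty$.

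Averaging over the pairs of each type, as in the previous proof, gives a schedule for all packets. This loses at most a factor 3 in delay and 9 in energy. ∎

We finish by showing that the cap cannot simply be dropped.

**Proof of Theorem 5(a).** Let $N$ be a multiple of 4. Over its first $N/4$ slots, a packet with weight $w$ follows a random map from feedback histories to actions. There are finitely many such maps. By compactness, two weights $w<w'$ in $\{\mathcal CN^{2j}:j\ge1\}$ induce distributions on these maps within total variation distance $1/8$. Note that $w'\ge N^2w$.

Take a batch with $N$ packets of weight $w$ and two of weight $w'$. If all packets used the distribution for $w$, then by symmetry a given packet would succeed in the first $N/4$ slots with probability at most $1/4$. The true execution can be coupled to agree with this one over those slots, except with probability $1/4$. So a given heavy packet has latency above $N/4$ with probability at least $1/2$. The expected cost is at least $w'N/8$.

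An informed protocol serves the heavy packets first and then the light ones. When $m$ packets remain in the class being served, each sends with probability $1/m$, so a slot succeeds with probability at least $1/e$. Its expected cost is $O(w'+wN^2+\mathcal CN)=O(w')$. The ratio is $\Omega(N)$, and $N$ is arbitrary. ∎
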